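# The Exact Tradeoff between Regret and Travel in Gaussian Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block UCL algorithm of Reverdy, Srivastava and Leonard has regret of order $\log T$ and transition cost of order $\log\log T$ without knowing the horizon $T$. We ask which pairs of leading coefficients are possible. We answer exactly, for every graph of arms, all positive transition costs and all mean rewards. The frontier is the value of a deterministic joint replenishment problem posed in the time variable $\log\log t$. One algorithm attains it at all mean rewards at once and respects its travel budget on every sample path. We evaluate the frontier for stars, approximate it for trees, and show that in general it encodes the Hamiltonian cycle problem. We also find the least travel, up to an additive constant, under weaker requirements on regret. If $\Gamma$ is the cost of a cheapest tour of the arms, power-law regret requires $\Gamma\log^*T$, and asymptotically optimal Bayes regret requires $\Gamma\log_2\log\log T$ under every nondegenerate Gaussian prior.

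## I. Introduction

Picture a fisher who has worked one coast for years. One ground seems clearly the best, but her early catches elsewhere may have been unlucky, so she must occasionally check the others. Each trip costs fuel. She can make rare trips and stay long, which wastes days on poor grounds, or she can make frequent short trips. She can also check several grounds on one trip. She does not know how many seasons remain. How often should she go, and by which routes?

This is a multi-armed bandit problem with transition costs. Lai and Robbins [2] determined the best coefficient of $\log T$ in the regret when transitions are free. Agrawal *et al.* [3] attained that coefficient with $o(\log T)$ expected transitions. Transition costs are therefore invisible at first order, a conclusion that Boone and Maillard [4] recover from a general bound for Markov decision processes.

Reverdy *et al.* [1] studied Gaussian bandits with arm-dependent transition costs and introduced the graphical bandit, in which only neighboring arms can be reached. Their block upper credible limit (UCL) algorithms combine logarithmic regret with $O(\log\log T)$ expected transitions, uniformly in time. They observed that their bound on the transition cost is loose. This raises the question of what the right coefficient is, and how it depends on the layout of the arms and on the regret one accepts.

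The closest later work concerns batched feedback. For a known horizon, Jin *et al.* [5] attain the Lai–Robbins coefficient with a bounded number of batches. For an unknown horizon and exponential families, Jin *et al.* [6] attain it with $O(\log\log T)$ batches times an iterated logarithm. They also prove that no constant multiple of $\log\log T$ batches suffices. These results concern one endpoint of the tradeoff and involve no geometry. Moreover, a lower bound for batches is not a lower bound for transitions, because an agent that rarely moves may still react to every reward.

Simchi-Levi and Xu [7] related worst-case regret under a switching budget and a known horizon to shortest Hamiltonian paths. Koren *et al.* [8] treated adversarial rewards with metric movement costs, and Zhang *et al.* [9] bounded worst-case regret on graphs. To our knowledge, the exact tradeoff without a known horizon has not been determined, even for two arms.

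We make four contributions.

First, we prove a lower bound that couples regret and travel. It is the value of a replenishment problem in which samples are the stock and walks on the graph are the deliveries.

Second, we construct an algorithm that attains this bound. Ties among optimal arms are allowed, as they must be to cover the reward landscapes of [1].

Third, we analyze the frontier for particular graphs.

Fourth, we determine the least travel compatible with polylogarithmic regret, power-law regret and optimal Bayes regret.

Section II reviews the model. Sections III and IV give the lower bound and the algorithm, and Section V treats particular graphs. Sections VI and VII consider other requirements on regret. Section VIII concludes. Proofs are collected in the Appendix.

## II. A review of bandits with transition costs

### A. The Gaussian bandit on a graph

The $N\ge2$ arms are the nodes of a strongly connected directed graph. At each time the agent either stays where it is, at no cost, or crosses an edge $(i,j)$ at a known cost $c_{ij}>0$. It then receives an independent $\mathcal N(m_{i_t},\sigma^2)$ reward from the arm $i_t$ it occupies. The variance is known and $m\in\mathbb R^N$ is unknown. This model covers both transition costs and graph constraints.

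A policy may randomize, but it may not depend on $T$. We use the following notation.

- $I^*$ is the set of optimal arms and $\Delta_i=\max_jm_j-m_i$. The smallest positive gap is $\Delta_{\min}$ and the largest is $\Delta_{\max}$.
- $n_i^T$ is the number of selections of arm $i$ up to time $T$. The regret is $R_T=R_T(m)=\sum_i\Delta_i\mathbb E[n_i^T]$.
- $C_T$ is the transition cost paid up to time $T$. The *travel* is $S_T=\mathbb E[C_T]$.
- $\Gamma$ is the least cost of a closed walk through all arms, and $c_{\min}$ is the least edge cost.
- $\tau(u)=\lceil\exp(e^u)\rceil$. Thus an integer $t\ge2$ satisfies $t\ge\tau(u)$ exactly when $\log\log t\ge u$.

### B. Bound on optimal performance

A policy is *consistent* if $R_T(m)=o(T^\alpha)$ for all $m$ and all $\alpha>0$. By [2], every consistent policy satisfies
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\rho_{\rm LR}:=\sum_{i\notin I^*}a_i,\qquad a_i:=\frac{2\sigma^2}{\Delta_i}.$$
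We need a quantitative form of the change of measure behind this bound.

**Lemma 1** (***Probability of under-sampling***). *Let $m'$ be obtained from $m$ by adding $d>\Delta_i$ to $m_i$. For every policy, every $p>1$ and every $0\le n\le t/2$,*
$$\mathbb P_m(n_i^t\le n)\le\left(\frac{2R_t(m')}{(d-\Delta_i)\,t}\;e^{pnd^2/2\sigma^2}\right)^{1-1/p}.$$

*Proof.* Given in Appendix A. ∎

## III. The regret–travel frontier

### A. The replenishment problem

Measure time by $u=\log\log t$. With high probability, a consistent agent must hold about $(2\sigma^2/\Delta_i^2)e^u$ samples of a suboptimal arm $i$ at time $u$. If its next visit to $i$ is at time $u+w$, then its present stock must last until then. Arm $i$ therefore contributes at least about $a_ie^w$ to $R_t/\log t$. This motivates the following definition.

Let $I$ be a nonempty set of arms. A *plan* $\Pi$ for $I$ consists of a period $P>0$, dates $0=u_0<\dots<u_{k-1}<P$, and walks $W_0,\dots,W_{k-1}$ in the graph such that:

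1. every walk begins and ends in $I$, and begins where the preceding walk ends;
2. $W_0$ begins, and $W_{k-1}$ ends, at the arm $\min I$;
3. $W_0$ contains every arm.

A walk may consist of a single arm. The plan is repeated with period $P$. Let $w_i(u)\in(0,P]$ be the time from $u$ to the first strictly later date whose walk contains $i$. Writing $c(W)$ for the cost of a walk, define
$$s(\Pi)=\frac1P\sum_{l=0}^{k-1}c(W_l),\qquad \rho(\Pi)=\frac1P\int_0^P\sum_{i\notin I}a_ie^{w_i(u)}\,du .$$
The *frontier* is
$$\rho^*(s)=\inf\{\rho(\Pi):\ \Pi\text{ is a plan for }I^*,\ s(\Pi)\le s\},\qquad s>0. \tag{1}$$

This is a joint replenishment problem, of the kind studied in [10], [11], with routing costs and an exponential holding cost. The function
$$\psi(f)=f\,(e^{1/f}-1)=1+\frac1{2f}+\frac1{6f^2}+\cdots$$
is the mean of $e^{w_i}$ when arm $i$ is visited at evenly spaced dates with frequency $f$. It is convex and strictly decreasing.

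**Lemma 2** (***Shape of the frontier***). *The function $\rho^*$ is nonincreasing, convex and continuous, and*
$$\rho_{\rm LR}\,\psi(s/c_{\min})\le\rho^*(s)\le\rho_{\rm LR}\,\psi(s/\Gamma).$$

*Proof.* Given in Appendix A. ∎

Accordingly, we set $\rho^*(\infty)=\rho_{\rm LR}$.

### B. The lower bound

**Theorem 3** (***Lower bound on regret given travel***). *For every consistent policy, every $m$ and every $s\in(0,\infty)$,*
$$\liminf_{T\to\infty}\frac{S_T}{\log\log T}\le s\quad\Longrightarrow\quad\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\rho^*(s).$$

*Proof.* Given in Appendix B. ∎

## IV. The tour algorithm

### A. Description of the algorithm

The algorithm estimates the gaps, follows a nearly optimal plan, and abandons the plan if new samples contradict the estimates. Estimation followed by verification and a fallback is a familiar structure; see [5], [12].

Along a fixed plan, $R_t/\log t$ oscillates. To replace its peak by its average we start each plan at a random date, a device known from online search [13]. The same randomization lets us discard all data from time to time at negligible expected cost.

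The input is a nondecreasing sequence of budgets $s_j>0$ with limit $s\in(0,\infty]$. The main case is $s_j\equiv s$. Put
$$\ell_j=\exp(4^j),\qquad \epsilon_j=\ell_j^{-1/8},$$
and draw independent variables $U_j$, uniform on $[4^j,2\cdot4^j]$. Let $\mathcal P_j(I)$ be the finite set of plans for $I$ that have $s(\Pi)\le s_j$, period at most $j$, at most $j$ edge crossings per period, and rational dates and period with denominators at most $j$.

Stage $j$ occupies the times $\tau(U_j)\le t<\tau(U_{j+1})$. The agent stays at its initial arm until a stage $j_0$, chosen large independently of $m$. Each stage from then on runs as follows and is cut off when its time ends.

1. **Survey.** Follow a cheapest tour and take $\lceil\ell_j^{1/2}\rceil$ samples of every arm. Let $\tilde m_i$ be their means. Put $\tilde\Delta_i=\max_k\tilde m_k-\tilde m_i$ and $\tilde I=\{i:\tilde\Delta_i\le\epsilon_j\}$.

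2. **Plan.** Choose $\Pi_j\in\mathcal P_j(\tilde I)$ to minimize $\rho$, computed with the weights $2\sigma^2/\tilde\Delta_i$. Go to $\min\tilde I$.

3. **Tour.** For each date $v\ge0$ of the repeated plan, start its walk at time $\tau(U_j+v)$. The first walk starts immediately after step 2. At the first occurrence of each arm $i$ in the walk, take *test samples* until their number in this stage reaches
$$\left\lceil\frac{2\sigma^2}{\max(\tilde\Delta_i,\epsilon_j)^2}\;e^{U_j+v+w_i(v)}\right\rceil. \tag{2}$$
Between walks, rest where the last walk ended. Rewards received in the survey, in transit or at rest are not test samples.

4. **Alarm.** After each walk, check whether the test mean of some arm $i$ differs from $\tilde m_i$ by more than $\epsilon_j$. If so, abandon the plan and take $\lceil\ell_j^9\rceil$ fresh samples of every arm along a cheapest tour. Then stay at the arm with the largest fresh mean until the stage ends.

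All other moves use cheapest paths.

### B. Regret analysis of the tour algorithm

**Theorem 4** (***Travel and regret of the tour algorithm***). *For every $m\in\mathbb R^N$:*

1. *on every sample path, whenever $J=\lfloor\log_4\log\log T\rfloor\ge j_0$,*
$$C_T\le s_J(\log\log T+J^2)+4\Gamma J;$$
2. *the regret satisfies $\displaystyle\limsup_{T\to\infty}R_T/\log T\le\rho^*(s)$.*

*Proof.* Given in Appendix C. ∎

**Corollary 5** (***The exact tradeoff***).

1. *For every $m$ and $s\in(0,\infty)$, the minimum of $\limsup R_T/\log T$ over consistent policies with $S_T\le(s+o(1))\log\log T$ equals $\rho^*(s)$. One policy attains it for all $m$.*
2. *If a consistent policy has $R_T/\log T\to\rho_{\rm LR}>0$ at $m$, then $S_T/\log\log T\to\infty$ at $m$.*
3. *For every function $h(T)\to\infty$, some policy has $R_T/\log T\to\rho_{\rm LR}$ at every $m$ and satisfies $C_T\le h(T)\log\log T$ on every sample path for all large $T$.*

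*Proof.* The first statement combines Theorems 3 and 4. The second follows from Theorem 3, since $\rho^*(s)>\rho_{\rm LR}$ for finite $s$ by Lemma 2. For the third, let $s_j\to\infty$ so slowly that $2s_j\le\inf\{h(T):\log\log T\ge4^j\}$ for large $j$. ∎

**Remark 6** (***Hard budgets and short horizons***). Theorem 3 constrains only the expected travel at one $m$, while Theorem 4 meets the budget on every path for every $m$. The stronger constraint thus costs nothing at leading order. Both results are asymptotic, and the convergence of the regret is not uniform in $m$. They do not replace finite-time guarantees at practical horizons. □

## V. The frontier for particular graphs

In this section the optimal arm $i^*$ is unique.

### A. Trees

Consider a tree rooted at $i^*$ whose nodes include the arms, with edge weights $\lambda_e>0$. Let $D_e\neq\emptyset$ be the set of arms beyond edge $e$. We speak of *tree costs* if, for every set $B$ of suboptimal arms, the cheapest closed walk from $i^*$ through $B$ costs $\sum_{e:D_e\cap B\ne\emptyset}\lambda_e$.

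Every tree-shaped graph has tree costs, with $\lambda_e$ the round-trip cost of $e$. So does the complete graph with unit costs: take a star with an auxiliary center and $\lambda_e=1$.

For positive frequencies $f=(f_i)_{i\ne i^*}$, put $H(f)=\sum_e\lambda_e\max_{i\in D_e}f_i$. Define the convex program
$$\underline\rho(s)=\inf\Big\{\sum_ia_i\psi(f_i):H(f)\le s\Big\}$$
and the constant
$$\Theta=\inf_f\,H(f)\sum_i\frac{a_i}{2f_i}.$$

**Theorem 7** (***Frontier for tree costs***). *For tree costs:*

1. *$\underline\rho(s)\le\rho^*(s)\le\underline\rho(s\log2)$;*
2. *$\rho^*=\underline\rho$ if the graph is a star centered at $i^*$;*
3. *as $s\to\infty$,*
$$\frac\Theta s\le\rho^*(s)-\rho_{\rm LR}\le\Big(\frac1{2\log^22}+o(1)\Big)\frac\Theta s,\qquad\text{where }\frac1{2\log^22}<1.041 .$$

*Proof.* Given in Appendix D. ∎

For a star, the Cauchy–Schwarz inequality gives $\Theta=\frac12(\sum_i\sqrt{a_i\lambda_i})^2$. For a line with unit costs and a unimodal reward profile, it gives $\Theta=(\sum_i\sqrt{a_i})^2$.

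**Remark 8** (***Comparison with block UCL***). For two arms,
$$\rho^*(s)=\frac{2\sigma^2}{\Delta}\,f\,(e^{1/f}-1),\qquad f=\frac{s}{c_{12}+c_{21}}.$$
Regret coefficients of $4$, $2$ and $1.1$ times $\rho_{\rm LR}$ need about $0.43$, $0.80$ and $5.3$ round trips per unit of $\log\log T$, whatever the gap. The bound stated for block UCL in [1] has a regret coefficient above $4\rho_{\rm LR}$ and allows more than $8\log2\cdot\sigma^2/\Delta^2$ round trips per unit. □

### B. Equal gaps

**Theorem 9** (***Frontier and Hamiltonian cycles***). *Let $N\ge3$, let every edge cost one, and let all suboptimal arms have the same gap. For each $s\in(0,\infty)$,*
$$\rho^*(s)\ge\rho_{\rm LR}\,\psi(s/N),$$
*with equality if and only if the graph has a Hamiltonian cycle.*

*Proof.* Given in Appendix D. ∎

In this setting, a graph has the same frontier as the complete graph exactly when it is Hamiltonian. Deciding this is NP-hard, so the combinatorial optimization in (1) is intrinsic.

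## VI. Travel for other regret phenotypes

The participants in the experiments of [1] were classified by logarithmic, power-law or linear growth of regret. Logarithmic regret needs travel of order $\log\log T$, by Theorem 3 and Lemma 2. Linear regret needs none. For the intermediate rates below, the gaps drop out of the answer and only the tour cost $\Gamma$ remains.

Let $\log^*T$ be the number of times the logarithm must be applied to $T$ to reach a value at most one.

**Theorem 10** (***Travel for polylogarithmic and power-law regret***). *Let $(F,G)$ be one of the pairs*
$$F(T)=\log^\nu T,\quad G(T)=\log_\nu\log\log T\qquad(\nu>1),$$
$$F(T)=T^\alpha,\quad G(T)=\log^*T\qquad(0<\alpha<1).$$

1. *If a policy has $R_T=O(F(T))$ at every $m$, then $S_T\ge\Gamma G(T)-O(1)$ at every $m$ with a unique optimal arm.*
2. *Some policy has $R_T=O(F(T))$ at every $m$, and $S_T\le\Gamma G(T)+O(1)$ at every $m$ with a unique optimal arm.*

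*The implied constants may depend on $m$.*

*Proof.* Given in Appendix E. ∎

## VII. Bayesian agents with correlated priors

Now draw $m$ from a prior $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0$ positive definite, such as the spatial prior of [1]. Let $\bar R_T$ and $\bar S_T$ be the prior averages of regret and travel.

Let $g_i$ be the density of $\max_{j\ne i}m_j-m_i$. It is bounded and continuous, because $m_i$ is Gaussian with a fixed positive variance given the other means. Lai [14, Theorem 3] showed that, with free movement and a known horizon, the least Bayes regret is asymptotic to $\rho_{\rm B}\log^2T$, where
$$\rho_{\rm B}=\frac{\sigma^2}2\sum_ig_i(0).$$
We use his theorem only to identify $\rho_{\rm B}$ as optimal.

**Theorem 11** (***Travel of a Bayes-optimal agent***).

1. *Every policy with $\bar R_T=O(\log^2T)$ has $\bar S_T\ge\Gamma\log_2\log\log T-O(1)$.*
2. *There is a policy, independent of the prior, with*
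$$\bar R_T\le(\rho_{\rm B}+o(1))\log^2T,\qquad \bar S_T\le\Gamma\log_2\log\log T+O(1).$$

*Proof.* Given in Appendix F. ∎

**Remark 12** (***No Bayesian tradeoff***). In contrast to Corollary 5, the optimal Bayes coefficient costs only a bounded amount more travel than any other finite coefficient. The correlation structure affects $\rho_{\rm B}$, but it affects the necessary travel only through the bounded term. □

## VIII. Conclusions

We determined how much a learner must travel when it does not know the horizon. For a unique optimal arm the answers are as follows.

| Requirement on regret | Least travel |
|---|---|
| $(\rho_{\rm LR}+o(1))\log T$ | any divergent multiple of $\log\log T$ |
| $(\rho^*(s)+o(1))\log T$ | $(s+o(1))\log\log T$ |
| $O(\log^\nu T)$, $\nu>1$ | $\Gamma\log_\nu\log\log T+O(1)$ |
| $(\rho_{\rm B}+o(1))\log^2T$ on prior average | $\Gamma\log_2\log\log T+O(1)$ |
| $O(T^\alpha)$, $0<\alpha<1$ | $\Gamma\log^*T+O(1)$ |

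Two directions remain open. One is to attain the frontier with an algorithm that also performs well at short horizons. The other is experimental. The theory suggests that an efficient searcher samples an option more heavily before a longer absence and groups its checks of nearby options into one trip. Both behaviors could be tested in spatial bandit tasks with movement costs.

## Appendix

We realize rewards as independent i.i.d. streams that are read in order, one for each arm. For our own algorithms we use separate streams for separate purposes. If $Z_n$ is the $n$th partial sum of independent $\mathcal N(0,\sigma^2)$ variables, the maximal inequality for exponential martingales gives, for $x,n_0>0$,
$$\mathbb P(\exists n\ge n_0:Z_n\ge nx)\le e^{-n_0x^2/2\sigma^2},\qquad \mathbb P(\exists n\le n_0:Z_n\ge x)\le e^{-x^2/2n_0\sigma^2}. \tag{3}$$

### A. Proofs of the two lemmas

*Proof of Lemma 1.* The event $E=\{n_i^t\le n\}$ is determined by the first $\lfloor n\rfloor$ rewards of arm $i$, the other streams, and the policy's randomization. Let $Z$ be the likelihood ratio of $m$ to $m'$ for these data. Then $\mathbb E_{m'}[Z^p]\le e^{p(p-1)nd^2/2\sigma^2}$, and Hölder's inequality gives
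$$\mathbb P_m(E)\le\big(e^{pnd^2/2\sigma^2}\,\mathbb P_{m'}(E)\big)^{1-1/p}.$$
On $E$, other arms are selected at least $t/2$ times. Each has gap at least $d-\Delta_i$ under $m'$. Hence $\mathbb P_{m'}(E)\le2R_t(m')/((d-\Delta_i)t)$. ∎

*Proof of Lemma 2.* A cheapest tour repeated with period $\Gamma/s$ gives the upper bound.

Suppose arm $i$ lies on $k_i$ walks per period, with successive spacings $h_1,\dots,h_{k_i}$, and put $f_i=k_i/P$. Jensen's inequality gives
$$\frac1P\int_0^Pe^{w_i(u)}du=\frac1P\sum_r(e^{h_r}-1)\ge\psi(f_i), \tag{4}$$
with equality for even spacing. A walk containing a suboptimal arm costs at least $c_{\min}$, so $f_i\le s(\Pi)/c_{\min}$. This gives the lower bound.

Monotonicity is immediate. For convexity, take plans $\Pi_1,\Pi_2$ with budgets $s_1<s_2$, and concatenate several periods of $\Pi_1$ with several periods of $\Pi_2$. Both plans start at $\min I^*$ with a walk through all arms, so the waiting times are unchanged. Thus $s$ and $\rho$ of the concatenation are the time-weighted averages of those of its parts. The weight of $\Pi_1$ can approach any $\theta\in(0,1)$ from above, which proves convexity. A finite convex function on $(0,\infty)$ is continuous. ∎

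### B. Proof of the lower bound

*Proof of Theorem 3.* We may assume that some arm is suboptimal. Fix $\epsilon\in(0,1)$ and $\delta>0$, and put $t_l=\tau(l\delta)$.

For $i\notin I^*$, choose $p>1$ and $d>\Delta_i$ with $p(1-\epsilon)d^2<\Delta_i^2$. Lemma 1 and consistency give, for some $\kappa>0$,
$$\mathbb P\big(\Delta_in_i^t\le(1-\epsilon)a_i\log t\big)=O(t^{-\kappa}).$$
For large $l$, the probability that no optimal arm is selected in $(t_{l-1},t_l]$ is at most $R_{t_l}/(\Delta_{\min}(t_l-t_{l-1}))$. Both bounds are summable along $(t_l)$. Hence there are an index $l_0$ and an event $E$ with $\mathbb P(E)\ge1-\epsilon$ on which, for every $l\ge l_0$:

- $\Delta_in_i^{t_l}\ge(1-\epsilon)a_ie^{l\delta}$ for all $i\notin I^*$;
- an optimal arm is selected at some time $\theta_l\in(t_{l-1},t_l]$.

We turn each trajectory in $E$ into a plan. Fix $l_1>l_0$ and put $P=(l_1-l_0)\delta$. For $l_0\le l<l_1$, assign to the date $(l-l_0)\delta$ the walk that the agent follows from time $\theta_l$ to time $\theta_{l+1}$. Extend the first walk backwards so that it starts at $\min I^*$ and contains every arm. Extend the last so that it ends at $\min I^*$. The result is a plan $\Pi$ for $I^*$ with
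$$s(\Pi)\le(C_{t_{l_1}}+3\Gamma)/P .$$

Let $i\notin I^*$ and $u\in[(l-l_0)\delta,(l+1-l_0)\delta)$. Write $u+w_i(u)=(l'-l_0)\delta$, where $l<l'\le l_1$. Arm $i$ is not selected between times $\theta_{l+1}$ and $\theta_{l'}$, so
$$n_i^{t_{l+1}}\ge n_i^{\theta_{l+1}}=n_i^{\theta_{l'}}\ge n_i^{t_{l'-1}}.$$
Since $w_i(u)\le(l'-l)\delta$, this gives
$$\Delta_in_i^{t_{l+1}}\ge(1-\epsilon)\,a_i\,e^{(l-1)\delta+w_i(u)}.$$
Sum over $i$ and integrate over $u$. On $E$,
$$\rho^*\Big(\frac{C_{t_{l_1}}+3\Gamma}{P}\Big)\le\rho(\Pi)\le\frac{e^{2\delta}}{(1-\epsilon)(l_1-l_0)}\sum_{l=l_0+1}^{l_1}e^{-l\delta}\sum_i\Delta_in_i^{t_l}.$$

Now take expectations conditional on $E$. For $X\ge0$ we have $\mathbb E[X\mid E]\le\mathbb E[X]/(1-\epsilon)$. Since $\rho^*$ is convex and nonincreasing,
$$\rho^*\Big(\frac{S_{t_{l_1}}+3\Gamma}{(1-\epsilon)P}\Big)\le\frac{e^{2\delta}}{(1-\epsilon)^2}\cdot\frac1{l_1-l_0}\sum_{l=l_0+1}^{l_1}e^{-l\delta}R_{t_l}.$$

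Because $S_T$ is nondecreasing, the hypothesis implies $\liminf_lS_{t_l}/(l\delta)\le s$. Let $l_1\to\infty$ along a subsequence attaining this lower limit. As $\log t_l\sim e^{l\delta}$, we obtain
$$\rho^*\Big(\frac s{1-\epsilon}\Big)\le\frac{e^{2\delta}}{(1-\epsilon)^2}\limsup_{T\to\infty}\frac{R_T}{\log T}.$$
Let $\epsilon,\delta\to0$ and use the continuity of $\rho^*$. ∎

### C. Proof of travel and regret of the tour algorithm

*Proof of Theorem 4.* Write $u=\log\log T$. Every time $t$ in stage $j$ satisfies $\ell_j\le\log t\le\ell_j^8$.

*The algorithm is well defined.* The following facts hold for all large $j$, independently of $m$, and they determine $j_0$.

Each $\mathcal P_j(I)$ contains a cheapest tour with a suitable integer period. Dates are at least $j^{-2}$ apart, so the stage contains $O(j^24^j)$ walks and $O(j^34^j)$ edge crossings. Each quota (2) is at most $1+2\sigma^2e^j\ell_j^{33/4}$. Hence all moving and sampling in steps 1–4 take at most $\ell_j^{10}$ time steps, excluding rests and the final stay after an alarm. Successive scheduled departures are more than $e^{\ell_j}$ steps apart, so each walk ends before the next is due.

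*Travel.* By time $T$, the plan of a stage $j$ that has begun has cost at most $s_j(\min(u,U_{j+1})-U_j+j)$. The survey, the move in step 2, and the tour and move in step 4 cost at most $4\Gamma$ together. Only stages $j\le J$ can have begun. Summing over them proves the first statement.

*The good event.* Fix $m$ with a suboptimal arm. From now on, "large $j$" and all constants may depend on $m$. Any fixed number of stages ends by a deterministic time and contributes $O(1)$ regret.

Let $A_j$ be the event that, for every arm $i$, the survey mean is within $\epsilon_j/2$ of $m_i$, and so is the mean of the first $n$ entries of its test stream for every $n\ge\ell_j^{1/2}$. By (3),
$$\mathbb P(A_j^c)\le\pi_j:=4N\exp(-\ell_j^{1/4}/8\sigma^2).$$
On $A_j$ we have $|\tilde\Delta_i-\Delta_i|\le\epsilon_j$. For large $j$ it follows that $\tilde I=I^*$, all quotas exceed $\ell_j^{1/2}$, and no alarm occurs.

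*Regret off the good event.* Moving and sampling contribute at most $\Delta_{\max}\ell_j^{10}\pi_j$ in expectation. A wrong final stay after an alarm contributes at most
$$\Delta_{\max}\,e^{\ell_j^8}\,N\exp(-\ell_j^9\Delta_{\min}^2/4\sigma^2).$$
Both terms are summable over $j$.

It remains to treat rests at suboptimal arms. These require $\tilde I\not\subseteq I^*$, an event that is determined by the survey and has probability at most $\pi_j$. Condition on such a survey and on all the $U_k$. If the agent rests at time $t$, then no alarm has occurred. Each arm $i$ then has a number of test samples that is fixed by the conditioning. By (2), this number is at least
$$2\sigma^2\log t\,/\max(\tilde\Delta_i,\epsilon_j)^2 .$$

Choose $b\in\tilde I\setminus I^*$ and $o\in I^*$, and let $j$ be so large that $\Delta_{\min}\ge5\epsilon_j$. There are two cases.

- If $\tilde m_b\ge m_b+2\epsilon_j$, the absence of an alarm forces the test mean of $b$ to be at least $m_b+\epsilon_j$.
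- Otherwise $\max_k\tilde m_k\le\tilde m_b+\epsilon_j\le m_o-2\epsilon_j$. The absence of an alarm then forces the test mean of $o$ to be at most $\tilde m_o+\epsilon_j\le m_o-\tilde\Delta_o-\epsilon_j$.

In either case, the test mean of a specified arm $i$ deviates in a specified direction by at least $\max(\tilde\Delta_i,\epsilon_j)$. The test streams are independent of the conditioning, so this has probability at most $1/t$ by (3). Summing over $t\le e^{\ell_j^8}$, such rests contribute at most $\Delta_{\max}\pi_j(1+\ell_j^8)$. This is also summable.

*Quality of the plan.* Let $\gamma>0$. By Lemma 2 and the continuity of $s(\Pi)$ and $\rho(\Pi)$ in the dates and period, some plan for $I^*$ with rational dates and period has $s(\Pi)<s$ and $\rho(\Pi)\le\rho^*(s)+\gamma$. It belongs to $\mathcal P_j(I^*)$ for all large $j$. On $A_j$, the estimated weights differ from the true ones by factors $1+O(\epsilon_j)$. Therefore, uniformly on $A_j$,
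$$\rho(\Pi_j)\le\rho^*(s)+o(1)\qquad(j\to\infty). \tag{5}$$

*Regret on the good event.* On $A_j$, resting causes no regret. The survey, the edge crossings and the rounding in (2) cause $O(\ell_j^{1/2})$. Summed over $4^j\le u$, this is $O(e^{u/2})$.

A stage that has finished by time $T$ has test regret $O(e^{j+U_{j+1}})$. The expected total for finished stages is thus at most a constant times
$$\sum_je^j\,\mathbb E\big[e^{U_{j+1}}\mathbf 1(U_{j+1}\le u)\big]\le e^u\sum_j(e/4)^j\min\big(1,e^{8\cdot4^j-u}\big).$$
This is $o(e^u)$ by dominated convergence.

Finally, suppose that $U_j\le u<U_{j+1}$. Put $F_j(x)=\sum_{i\notin I^*}a_ie^{w_i(x)}$ for the plan $\Pi_j$. By (2), the test regret in this stage up to time $T$, apart from rounding, is at most
$$(1+O(\epsilon_j))\,e^uF_j(u-U_j).$$
The function $F_j$ is nonnegative and periodic, with period at most $j$ and mean $\rho(\Pi_j)$. Its integral over an interval of length $x$ is therefore at most $(x+j)\rho(\Pi_j)$.

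The event $A_j$ and the plan $\Pi_j$ depend only on the reward streams of stage $j$, which are independent of $U_j$ and $U_{j+1}$. Given these streams, on $A_j$, the expectation of $F_j(u-U_j)\mathbf 1(U_j\le u<U_{j+1})$ is at most
$$\rho(\Pi_j)\,\big(\mathbb P(U_j\le u<U_{j+1})+j4^{-j}\big).$$
Only indices with $u/8<4^j\le u$ contribute. There are at most two of them, and the displayed probabilities sum to at most one. With (5), this yields $R_T\le(\rho^*(s)+o(1))e^u$. Since $e^u=\log T$, the second statement follows. ∎

### D. Proofs for particular graphs

*Proof of Theorem 7.* Let a plan have visit frequencies $f_i$. Every walk that meets $D_e$ pays for edge $e$, so $s(\Pi)\ge H(f)$. With (4), this gives $\rho^*\ge\underline\rho$. Since $\psi(f)\ge1+1/(2f)$, it also gives the lower bound in the third statement.

Conversely, suppose the ratios of the $f_i$ are rational. Declare arm $i$ due at the multiples of $1/f_i$, and at each date take a cheapest closed walk from $i^*$ through the arms that are due. This is a plan. Incidental visits only shorten waiting times, so
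$$\rho(\Pi)\le\sum_ia_i\psi(f_i).$$
For a star centered at $i^*$ we have $s(\Pi)=H(f)$. Approximating a general $f$ from below proves the second statement.

For any tree, $s(\Pi)=H(f)$ holds when all ratios are powers of two, because the sets of due dates are then nested. We use Roundy's power-of-two rounding [10] with a random shift, as in [15]. Let $\xi$ be uniform on $[0,1)$, and round each $f_i$ up to the nearest $f_i'\in2^{\xi+\mathbb Z}$. Then $\log_2(f_i'/f_i)$ is uniform on $[0,1)$, and rounding commutes with maxima. Hence
$$\mathbb E[H(f')]=\frac{H(f)}{\log2},\qquad\mathbb E\Big[\frac1{f_i'}\Big]=\frac1{2f_i\log2}.$$
By the convexity of $\rho^*$,
$$\rho^*\big(H(f)/\log2\big)\le\sum_ia_i\,\mathbb E[\psi(f_i')]. \tag{6}$$
Since $f_i'\ge f_i$, this proves the first statement.

For the third, replace $f$ by $xf$ in (6), put $s=xH(f)/\log2$, and let $x\to\infty$. The expansion of $\psi$ gives
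$$\limsup_{s\to\infty}\,s\,(\rho^*(s)-\rho_{\rm LR})\le\frac{H(f)}{2\log^22}\sum_i\frac{a_i}{2f_i}.$$
Take the infimum over $f$. ∎

*Proof of Theorem 9.* Let $\bar f$ be the average visit frequency of the suboptimal arms in a plan. By (4) and convexity, $\rho(\Pi)\ge\rho_{\rm LR}\psi(\bar f)$.

A closed walk from $i^*$ containing $k\ge1$ other arms costs at least $k+1\ge kN/(N-1)$. Hence $\bar f\le s(\Pi)/N$, which proves the inequality. If there is a Hamiltonian cycle, then $\Gamma=N$ and Lemma 2 gives equality.

If there is none, a walk with $k=N-1$ costs at least $N+1$. Every walk then costs at least $k(N-1)/(N-2)$. Thus every plan with budget $s$ has
$$\bar f\le s\,(N-2)/(N-1)^2<s/N,$$
and the inequality is strict. ∎

### E. Proof for other regret phenotypes

*Proof of Theorem 10.* We begin with a counting argument. Consider sequences with $2t_k<t_{k+1}$ and $x_k\le t_k$, indexed by large $k$. Define
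$$B_k=\Big\{\sum_{i\ne i^*}n_i^{2t_k}<x_k\ \text{ and }\ \min_{i\ne i^*}n_i^{t_{k+1}}>x_k\Big\}.$$
Let $\theta_k$ be the first time after $t_k$ at which $i^*$ is selected. On $B_k$ we have $\theta_k\le2t_k$, and every suboptimal arm is selected in $(2t_k,t_{k+1}]$. On $B_k\cap B_{k+1}$, the trajectory from $\theta_k$ to $\theta_{k+1}$ is therefore a closed walk through all arms. These segments do not overlap, so
$$S_T\ge\Gamma\cdot\#\{k:2t_{k+1}\le T\}-2\Gamma\sum_k\mathbb P(B_k^c). \tag{7}$$

We use two families of sequences.

- If $t_k=\tau(\nu^k+ck)$ with $c$ fixed, then $\log_\nu\log\log t_k=k+O(1)$ and
$$\log t_{k+1}/\log^\nu t_k\sim e^{c-c(\nu-1)k}. \tag{8}$$
- If $t_{k+1}=\lceil\exp(t_k^\beta)\rceil$ with $\beta>0$ and a large first term, then $\log^*t_k=k+O(1)$. Indeed, $t_k^{\beta/2}$ grows at least as fast, and $t_k^{2\beta}$ at most as fast, as the iterates of $\exp$.

For the first statement in the polylogarithmic case, take $t_k=\tau(\nu^k-k)$ and $x_k=k^2\log^\nu t_k$. In the power-law case, take $t_{k+1}=\lceil\exp(t_k^2)\rceil$ and $x_k=t_k$.

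By Markov's inequality, the first condition of $B_k$ fails with probability $O(k^{-2})$ or $O(t_k^{\alpha-1})$, respectively. In both cases $x_k=o(\log t_{k+1})$. Lemma 1 with $p=2$ and $d=\Delta_i+1$ then shows that the second condition fails with probability $O(t_{k+1}^{-\kappa})$ for some $\kappa>0$. These probabilities are summable, and (7) gives the first statement.

For the second statement, use the following policy. At time $t_k$, make a cheapest tour from the current arm, taking $y_k$ fresh samples of each arm. Then go to the arm with the largest fresh mean and stay until $t_{k+1}$. In the two cases, take
$$t_k=\tau(\nu^k+k),\ \ y_k=\lceil\log^\nu t_k\rceil,\qquad\text{or}\qquad t_{k+1}=\lceil\exp(t_k^{\alpha/2})\rceil,\ \ y_k=\lceil t_k^\alpha\rceil,$$
starting late enough for each tour to fit in its stage.

In both cases $y_k/\log t_{k+1}\to\infty$. By (3), a suboptimal arm is chosen in stage $k$ with probability at most $t_{k+1}^{-2}$ for large $k$. Hence
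$$R_T=O\Big(1+\sum_{t_k\le T}y_k\Big)=O(F(T)).$$
If the optimal arm is unique, the chosen arm changes only finitely often in expectation. Apart from these changes, each stage costs $\Gamma$. ∎

### F. Proof for Bayesian agents

*Proof of Theorem 11.* Under the prior, the optimal arm is almost surely unique. The gap $\Delta_{\min}$ has a bounded density, since that density is at most $\sum_ig_i$.

*Lower bound.* Inequality (7) also holds under the joint law of $m$ and the rewards. Take $t_k=\tau(2^k-k)$ and $x_k=k^4\log^2t_k$, and let
$$M_k=\{m:\|m\|_\infty\le k,\ \Delta_{\min}\ge k^{-2}\}.$$
Then $\mathbb P(m\notin M_k)=O(k^{-2})$. The probability that $m\in M_k$ and the first condition of $B_k$ fails is at most $k^2\bar R_{2t_k}/x_k=O(k^{-2})$.

For the second condition, apply Lemma 1 with $p=2$, $d=3k$, $n=x_k$ and $t=t_{k+1}$. On $M_k$ we have $d-\Delta_i\ge1$, and the prior density at $m$ is at most $e^{O(k^2)}$ times the density at $m'$. Averaging over $M_k$ and using Jensen's inequality gives
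$$\mathbb P(m\in M_k,\ n_i^t\le x_k)\le\big(e^{O(k^2x_k)}\,\bar R_t/t\big)^{1/2}.$$
By (8), $k^2x_k=o(\log t)$, so the right side is at most $t^{-1/4}$ for large $k$. Thus $\sum_k\mathbb P(B_k^c)<\infty$, and (7) proves the first statement.

*An inner rule for close contests.* The upper bound uses an auxiliary rule that ignores the graph and keeps its own clock and samples. It combines an index of the type used in [14], [16] with growing blocks, as in UCB2 [17]. Put
$$\omega(x)=\log_+x+\sqrt{\log_+x},\qquad\log_+x=\max(\log x,0).$$
Let $\bar m_{i,n}$ be the mean of the rule's first $n$ samples of arm $i$. The rule first samples each arm once. With $t$ samples in total and $n_i$ of arm $i$, it then chooses an arm maximizing
$$\bar m_{i,n_i}+\sigma\sqrt{2\omega(t/n_i)/n_i}$$
and samples it for a block of $\lceil n_i/\log(e+n_i)\rceil$ steps.

We claim that for each $\epsilon>0$ there is a constant $K_\epsilon$, independent of $m$ and $T$, such that every suboptimal arm satisfies
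$$\mathbb E_m[n_i^T]\le(1+\epsilon)\frac{2\sigma^2\log_+(T\Delta_i^2)}{\Delta_i^2}+K_\epsilon(1+\Delta_i^{-2}) \tag{9}$$
under this rule.

Take $\epsilon<1/2$ and $\eta=\epsilon\Delta_i$. Call $t$ *bad* if
$$\bar m_{i^*,n}+\sigma\sqrt{2\omega(t/n)/n}\le m_{i^*}-\eta\quad\text{for some }n\ge1.$$
The bad times form an initial segment; let $\beta$ be its length. By (3), the values $n>t$ make $t$ bad with probability at most $e^{-t\eta^2/2\sigma^2}$.

For an integer $r\ge0$, put $n_-=te^{-\sqrt{r+1}}$, $n_+=te^{-\sqrt r}$ and $\omega_r=\sqrt r+r^{1/4}$. By (3), the values $n\in(n_-,n_+]$ make $t$ bad with probability at most
$$\exp\Big(-\frac{(n_-\eta+\sigma\sqrt{2n_-\omega_r})^2}{2\sigma^2n_+}\Big)\le\exp\Big(1-\omega_r-\frac{te^{-\sqrt r}\eta^2}{2e^2\sigma^2}\Big).$$
Here we used $n_-/n_+\ge e^{-1}$ and, for $r\ge1$, the bounds $n_-/n_+\ge1-1/(2\sqrt r)$ and $\omega_r\le2\sqrt r$. The sum over $t$ is at most $2e^3\sigma^2\eta^{-2}e^{-r^{1/4}}$, which is summable in $r$. Hence $\mathbb E[\beta]=O(\eta^{-2})$.

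Let $\beta'$ be the last $n$ with $\bar m_{i,n}>m_i+\eta$, or zero if there is none. By (3), $\mathbb E[\beta']\le2\sigma^2/\eta^2$. If a block of arm $i$ starts at a time $t\le T$ with $n\le t$ samples, comparison of the two indices gives
$$n\le\beta+\beta'+\Delta_i^{-2}+\frac{2\sigma^2\omega(T\Delta_i^2)}{(1-2\epsilon)^2\Delta_i^2}.$$
The block raises $n$ to at most $(1+\epsilon)n+O_\epsilon(1)$. Also $\omega(x)\le(1+\epsilon)\log_+x+1/(4\epsilon)$. Renaming $\epsilon$ proves (9).

Now integrate $\Delta_i\mathbb E_m[n_i^T]$ against $g_i$. Gaps below $T^{-1/2}$ contribute $O(1)$, because $n_i^T\le T$. Gaps above a fixed $\delta\in(0,1)$ contribute $O(\log T)$. The remaining gaps contribute at most
$$(1+\epsilon)\,\frac{\sigma^2}2\,\log^2T\,\sup_{[0,\delta]}g_i+O(\log T).$$
Letting $\delta,\epsilon\to0$ shows that the inner rule has Bayes regret at most $(\rho_{\rm B}+o(1))\log^2T$.

*The policy.* For large $k$, put
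$$t_k=\tau(2^k+8k),\qquad y_k=\lceil e^{-k}\log^2t_k\rceil,\qquad\eta_k=e^{-2k}.$$
At time $t_k$, make a cheapest tour from the current arm, taking $y_k$ fresh samples of each arm. If one fresh mean leads all others by at least $2\eta_k$, go to that arm and stay until $t_{k+1}$. Otherwise resume the inner rule where it last stopped and run it until $t_{k+1}$, moving along cheapest paths and ignoring rewards received in transit.

By (8), $y_k\eta_k^2/\log t_{k+1}\to\infty$. So for large $k$, uniformly in $m$, all fresh means are accurate to $\eta_k/2$ except with probability at most $t_{k+1}^{-2}$. Inaccurate stages thus contribute $O(1)$ in total to $\bar R_T$ and to $\bar S_T$. In an accurate stage, the agent either commits to $i^*$ or uses the inner rule, and the latter requires $\Delta_{\min}<3\eta_k$.

*Travel.* An arm with $n$ inner samples has had $O(\log^2(e+n))$ blocks. The function $\log^2(e+n)$ is concave, and every change of arm begins or ends a block of a suboptimal arm. By (9), the expected number of relocations in the first $t_{k+1}$ inner steps is therefore, given $m$,
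$$O\big(4^k+\log_+^2(1/\Delta_{\min})\big). \tag{10}$$
Its integral over $\{\Delta_{\min}<3\eta_k\}$ is $O(4^ke^{-2k})$, which is summable.

A move immediately after tour $k$ is needed only if stage $k$ or $k-1$ is inaccurate, or if $\Delta_{\min}<3\eta_{k-1}$. These probabilities are summable too. All remaining travel consists of one tour per stage, so
$$\bar S_T\le\Gamma\log_2\log\log T+O(1).$$

*Regret.* The tours and the moves that follow them contribute $O(\sum_{t_k\le T}y_k)=o(\log^2T)$. Each relocation of the inner rule causes regret at most $N\Delta_{\max}$. By (10) and the Cauchy–Schwarz inequality, these relocations contribute $O((\log\log T)^2)$.

The inner samples taken by time $T$ form an initial segment, of length at most $T$, of a single run of the inner rule. They contribute at most $(\rho_{\rm B}+o(1))\log^2T$. This proves the second statement. ∎
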